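# BYZANTINE-RESILIENT VERTICAL FEDERATED LEARNING: THE EXACT MINIMAX ERROR AT AN ACCELERATED RATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In vertical federated learning (FL), the features of one dataset are split among clients, up to $B$ of which may be Byzantine. The dual subgradient method of Yuan, Wu and Ling converges at rate $O(\ln k/k)$ to an error floor whose bound grows with the sample size and the condition number $\kappa$. We determine the best possible relative error for smooth convex losses. If every regular client has leverage at most $\nu$ and $B\nu\le 1-1/\kappa$, the minimax relative error of the dual solution is exactly $B\nu/(2-B\nu)$, in a norm that also controls the model. A randomized protocol comes within any fixed factor greater than one of this value in $\sqrt\kappa$ rounds, up to polylogarithmic factors. Neither this error nor the number of tolerated attackers deteriorates with $\kappa$ or the sample size.

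**Index Terms**— Vertical federated learning, Byzantine-resilience, minimax error, leverage, acceleration

## 1. INTRODUCTION

In vertical FL, each client holds its own block of features for $N$ common samples. Regular clients therefore send very different messages, and a Byzantine message cannot be recognized merely by being unusual.

Yuan, Wu and Ling [1] formulated this problem for $L$-smooth convex losses with ridge parameter $\rho$, and solved an $\ell_1$-penalized version of its dual. Their Theorem 2 bounds the squared dual error by a transient plus a floor of at least $\lambda^2B^2NL^2/\rho^2$. Here $\lambda$ bounds the entries of the local dual gradients at the solution. Their Corollary 1 transfers this bound to the model, with rate $O(\ln k/k)$ and an additional approximation bias.

Such a floor measures each message in a fixed norm and then divides by the weakest curvature. On ill-conditioned data it can exceed the error of the zero model even when $B=1$. We instead measure messages in the inverse of the regular clients' Gram matrix. The difficulty is that the server does not know this matrix, and the attackers take part in any attempt to learn it.

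Our contributions are the following.

- We find the exact minimax relative error and its breakdown point $B\nu=1$, where the leverage $\nu$ is the largest share of the curvature that one regular client supplies in any direction (Theorem 1).
- We attain this error up to a factor $1+O(\eta)$ in $\tilde O_\eta(\sqrt\kappa)$ rounds, with one vector per client per round (Theorem 2, the main result). Accelerated methods spend the factor $\sqrt\kappa$ even without attackers.
- We give a finer instance-dependent floor when $B\nu$ is small (Theorem 3). For data of arbitrary leverage, we recover the floor of [1] at an accelerated linear rate and without its bias (Proposition 1).

None of these results needs the bounded-subgradient assumption of [1].

**Related work.** The method of [1] builds on robust stochastic aggregation [2]. Wang et al. [3] carry the dual $\ell_1$ approach to time-varying networks. Other vertical defenses [4, 5] repair poisoned embeddings under low-rank models, which is a different problem.

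Horizontal methods can be applied to the dual when it is smooth. Recent penalty methods have a floor proportional to $B^2$ over the strong convexity constant [6]. For robust aggregation, tight floors under Euclidean heterogeneity are known [7], as are accelerated methods [8, 9]. These floors also divide by the strong convexity constant. Moreover, the worst-case Byzantine fraction tolerated by the accelerated method of [9] is of order $\kappa^{-3/2}$. Section 5 gives an instance on which our squared error is smaller than these floors by a factor of order $\kappa$.

Several of our ingredients are borrowed:

- indistinguishable instances [7] and removal of the longest messages [10];
- sampling under leverage bounds [11] and sketching of inverse norms [12];
- steps preconditioned by part of the data [13], which [9] uses with a trusted proxy;
- selection by median distance [14];
- random checks of committed answers [15] and restarting after eliminating a player [16].

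Proposition 1 is a clipped form of the method of Chambolle and Pock [17]. To our knowledge, the minimax value, the recursive audit of Section 3.4 and its analysis are new.

## 2. PROBLEM FORMULATION

**Notation.** For vectors and matrices, $\langle U,V\rangle=\operatorname{tr}(U^TV)$, $\|V\|^2=\langle V,V\rangle$ and $\|V\|_A^2=\langle V,AV\rangle$. The pseudoinverse is $A^+$. A *Gaussian matrix* with $k$ columns has independent $\mathcal N(0,1/k)$ entries.

**Robust vertical FL.** The $M$ clients consist of a regular set $\mathcal R$ of size $R$ and an unknown Byzantine set $\mathcal B$. The server knows an integer $B\in[1,M]$ with $|\mathcal B|\le B$. Client $m\in\mathcal R$ holds $X_m=[x_{1,m},\dots,x_{N,m}]\in\mathbb R^{d_m\times N}$. As in [1], the target is

$$w^\star=\arg\min_w\ \sum_{n=1}^N\ell_n\Big(\sum_{m\in\mathcal R}x_{n,m}^Tw_m\Big)+\frac\rho2\sum_{m\in\mathcal R}\|w_m\|^2 .$$

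The losses $\ell_n$ are convex and $L$-smooth. The server knows them and can evaluate the scalar proximal maps of their conjugates $\ell_n^*$.

**Communication and attacks.** In one round the server sends a vector in $\mathbb R^N$, and each addressed client returns a vector in $\mathbb R^N$. The set $\mathcal B$ is fixed before the protocol starts. Its members collude and reply arbitrarily. They know all data, all messages and all random numbers drawn so far, but not future random numbers.

## 3. BYZANTINE-RESILIENT DUAL METHODS

### 3.1. The dual problem and its norm

Let $F_0(\theta)=\sum_n\ell_n^*(\theta_{[n]})$ and

$$K_m=X_m^TX_m,\qquad \mu=\rho/L,\qquad H=\mu I+\sum_{m\in\mathcal R}K_m,\qquad h=\rho F_0-\tfrac\mu2\|\cdot\|^2 .$$

Since $F_0$ is $1/L$-strongly convex, $h$ is closed, proper and convex. By [1, Lemma 1],

$$\theta^\star=\arg\min_\theta\ h(\theta)+\tfrac12\|\theta\|_H^2,\qquad w_m^\star=-X_m\theta^\star/\rho .$$

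We track the dual and model errors together through

$$\mathcal E=\sum_{m\in\mathcal R}\|w_m-w_m^\star\|^2+\frac{\|\theta-\theta^\star\|^2}{\rho L}.$$

If the server outputs $\theta$ and the clients set $w_m=-X_m\theta/\rho$, then $\mathcal E=\|\theta-\theta^\star\|_H^2/\rho^2$. The zero output has error $\mathcal E_0=\|\theta^\star\|_H^2/\rho^2$.

Our methods use numbers $\kappa\ge2$ and $\nu\in(0,1]$ such that

$$H\preceq\kappa\mu I,\qquad K_m\preceq\nu H\quad(m\in\mathcal R).\tag{1}$$

Put $b=B\nu$. Define $\varphi(b)=b/(2-b)$ for $b<1$ and $\varphi(b)=1$ otherwise. Condition (1) gives $K_m^{1/2}H^{-1}K_m^{1/2}\preceq\nu I$, and therefore

$$\|K_mV\|_{H^{-1}}^2\le\nu\|V\|_{K_m}^2\le\nu^2\|V\|_H^2\quad(m\in\mathcal R).\tag{2}$$

**Lemma 1.**

(a) *If $-(Hx+e)\in\partial h(x)$, then $\|x-\theta^\star\|_H\le\|e\|_{H^{-1}}$.*

(b) *Let $(1-\epsilon)H\preceq A\preceq(1+\epsilon)H$ with $\epsilon<1$, and let $f$ be closed, proper and convex. Let $x_A$ minimize $f+\frac12\|\cdot-\theta\|_A^2$, and define $x_H$ likewise. Then $\|x_A-x_H\|_H\le\frac{\epsilon}{1-\epsilon}\|x_H-\theta\|_H$.*

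(c) *If $0\le\epsilon\le1$ and $\|x-\theta^\star\|_H\le\epsilon\|x\|_H$, then $\|(1-\epsilon^2)x-\theta^\star\|_H\le\epsilon\|\theta^\star\|_H$.*

*Proof.* Monotonicity of $\partial h$ gives $\langle H(x-\theta^\star)+e,x-\theta^\star\rangle\le0$, which proves (a). Monotonicity of $\partial f$ gives $\|x_A-x_H\|_A^2\le\langle(H-A)(x_H-\theta),x_A-x_H\rangle$, which proves (b). Part (c) follows from the identity

$$\|(1-\epsilon^2)x-\theta^\star\|_H^2-\epsilon^2\|\theta^\star\|_H^2=(1-\epsilon^2)\big(\|x-\theta^\star\|_H^2-\epsilon^2\|x\|_H^2\big).\qquad\square$$

### 3.2. Standard tools

Throughout, $\eta\in(0,1/100]$ and $\delta\in(0,1/2)$.

**(F1) Solver.** Let $x^*$ minimize $f+\frac12\|\cdot\|_A^2$, where $f$ is closed, proper and convex and $0\prec a_1I\preceq A\preceq a_2I$. After $k$ steps from $x^0$, FISTA has objective gap at most $2a_2\|x^0-x^*\|^2/(k+1)^2$ [18, Theorem 10.34]. Thus $\lceil4\sqrt{a_2/a_1}\rceil$ steps halve the distance to $x^*$. With restarts, a preset number $O(\sqrt{a_2/a_1}\log(2/\epsilon))$ of products with $A$ gives $\|x-x^*\|\le\epsilon\|x^0-x^*\|$. We call this *solving to accuracy $\epsilon$*. We always use the bounds $\mu$ and $2\kappa\mu$, rescaled if $A$ is rescaled.

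**(F2) Inverse square root.** A polynomial $\pi$ of degree $O(\sqrt\kappa\log(\kappa/\eta))$ satisfies $|\pi(x)\sqrt x-1|\le\eta$ on $[\mu,2\kappa\mu]$. Indeed, a function that is analytic and bounded by $C$ in a Bernstein ellipse of parameter $\varrho$ has degree-$n$ Chebyshev error at most $2C\varrho^{-n}/(\varrho-1)$ [19, Theorem 8.2]. Apply this to $x^{-1/2}$ and the ellipse through $\mu/2$, which has $\varrho=1+\Theta(\kappa^{-1/2})$.

**(F3) Committees.** A *committee* $\mathcal C$ of rate $p$ contains each client independently with probability $p$. Put $H_{\mathcal C}=\mu I+p^{-1}\sum_{m\in\mathcal C\cap\mathcal R}K_m$. For $0<\epsilon\le1$,

$$\Pr\big[(1-\epsilon)H\preceq H_{\mathcal C}\preceq(1+\epsilon)H\big]\ge1-2Ne^{-\epsilon^2p/(3\nu)}.$$

This is the matrix Chernoff bound [20, Theorem 1.1] for $H^{-1/2}H_{\mathcal C}H^{-1/2}$. That matrix has mean $I$, and its summands have operator norm at most $\nu/p$ once the constant term is split into small pieces.

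**(F4) Gaussian matrices.** Let $G$ be Gaussian with $k$ columns, and let $0<\zeta\le1$. Each of the following holds with probability at least $1-2e^{-k\zeta^2/8}$.

- For a fixed matrix $Y$, $(1-\zeta)\|Y\|\le\|YG\|\le(1+\zeta)\|Y\|$ [21, Lemma 1].
- If $G$ has at most $\zeta^2k/4$ rows, its singular values lie in $[1-\zeta,1+\zeta]$ [22, Theorem II.13].

In Algorithms 1 and 2, a regular client answers $v$ with $K_mv$. The server forms matrix products from the replies as if all addressed clients were regular.

### 3.3. Committee method

Let $b_0=\eta^2/(30\ln(20N))$. When $b\le b_0$, a committee of rate $1/(10B)$ is usually both free of attackers and a good approximation of $H$. Such committees can measure messages in the $H^{-1}$ norm and precondition the update.

**Algorithm 1 (committee method, $k$ epochs).** Let $\chi=(1+3\eta)/(1-3\eta)$, and let $J$ be the least odd integer above $13\ln(k(M+1)/\delta)$. All committees have rate $1/(10B)$. Start at $\theta=0$. In each epoch:

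1. Broadcast $\theta$ and receive replies $a_m$.
2. With each of $J$ fresh committees, compute $\Xi=\pi(H_{\mathcal C})\Omega$, where $\Omega$ is a fresh Gaussian matrix with $\lceil24/\eta^2\rceil$ columns. Let $n_m$ be the median of the $J$ values $\|\Xi^Ta_m\|$.
3. Form $g$ by one of two rules.
   - *Test rule:* keep $m$ if $n_m^2\le(1+3\eta)^2\nu\langle a_m,\theta\rangle$, and set $g=(\mu\theta+\sum_{\rm kept}a_m)/(1+\chi^2b/2)$.
   - *Trim rule:* drop the $B$ clients with largest $n_m$, and set $g=\mu\theta+\sum_{\rm kept}a_m$.
4. With each of $J$ fresh committees, solve $\min_x h(x)+\langle g,x\rangle+\frac12\|x-\theta\|^2_{H_{\mathcal C}}$ from $\theta$ to accuracy $\eta/(2\sqrt\kappa)$. Call the results $x_1,\dots,x_J$.
5. Broadcast each $x_i$ and receive replies $a_{m,i}$. For each pair $i,j$, discard the $B$ largest of the $M$ numbers $\max\{0,\langle x_i-x_j,a_{m,i}-a_{m,j}\rangle\}$. Let $D_{ij}^2$ be the sum of the rest plus $\mu\|x_i-x_j\|^2$. Replace $\theta$ by the $x_i$ with the smallest $\operatorname{median}_jD_{ij}$.

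### 3.4. Audited method

For larger $b$, a committee large enough for (F3) may be very likely to contain attackers. We then force the attackers to behave like clients with some feature matrix.

Let $\mathcal S$ be the active clients, let the columns of $Q$ be the vectors sent, and let the columns of $Y_m$ be client $m$'s replies. The server checks

$$Q^TY_m\text{ is symmetric},\qquad Y_m^TY_m\preceq\nu\kappa\mu\,Q^TY_m.\tag{T1}$$

If every active client passes, it also checks

$$Q^TY_m\preceq\nu\Big(\mu Q^TQ+\sum_{i\in\mathcal S}Q^TY_i\Big).\tag{T2}$$

These tests cover only the span of $Q$, and an attacker could place its influence outside that span. The audit enlarges the span at random in the directions of earlier replies.

**Algorithm 2 (audited method, for $b\le1-\eta$).** Here $B\ge1$ may be real. Let $q=(1+\eta/4)\sqrt b$, and let $t$ be the least integer with $q^{t-1}\le\eta^4$. Set

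$$T=t+\Big\lceil\frac{2\ln\kappa}{\eta}\Big\rceil,\qquad\zeta=\frac{\eta^2b}{16t},\qquad k_0=\Big\lceil\frac8{\zeta^2}\ln\frac{10T(B+1)}\delta\Big\rceil,\qquad\alpha=1-\varphi(b).$$

Write $\hat Hv$ for $\mu v$ plus the sum of the active clients' replies to $v$. All solves start at zero and have accuracy $\zeta/(4\kappa)$. Initially all clients are active. One *attempt* is:

1. Solve $\min_x h(x)+\frac\alpha2\|x\|_{\hat H}^2$ to obtain $\hat\theta$. Set $V_0=[\hat\theta,0,\dots,0]$, with $k_0$ columns.
2. For $j=0,\dots,T-1$:
   - Broadcast the columns of $V_j$, say $k$ of them, and receive reply matrices $A_m$.
   - Draw independent Gaussian $k\times r$ matrices $G_m$, where $r=\lceil4B/\zeta^2\rceil k$.
   - Solve $\hat HU_j=\sum_{m\in\mathcal S}A_mG_m$ column by column. Broadcast the columns of $U_j$ and record the replies.
   - If $j<t$, set $V_{j+1}=U_j$. Otherwise draw a Gaussian $\Omega$ with $k_0$ columns, *after* those replies have arrived, and set $V_{j+1}=U_j\Omega$.
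3. Apply (T1) and (T2) to all queries of this attempt. If some clients fail, deactivate them and start a new attempt. Otherwise output $(1-\bar\varphi^2)\hat\theta$, where $\bar\varphi=\min\{1,\varphi(b)+3\eta b\}$.

After $\lfloor B\rfloor+1$ failed attempts, output zero.

The cost of Algorithm 2 is polynomial in $1/\nu$. Running it on one committee makes this cost polylogarithmic.

**Algorithm 3 (complete method).**

- If $b\le b_0$, run Algorithm 1 with the test rule for $\lceil\log_{10}(1/(\eta b))\rceil$ epochs.
- If $b_0<b\le1-4\eta$, draw one committee of rate $p=\min\{1,3\nu\ln(8N/\delta)/(\eta b)^2\}$. Run Algorithm 2 on it, dividing replies by $p$ and replacing $(B,\nu,\kappa,\delta)$ by
$$B_1=(1+\eta)pB,\qquad\nu_1=\frac{\nu}{(1-\eta)p},\qquad2\kappa,\qquad\delta/2.$$
- If $b>1-4\eta$, output zero.

## 4. PERFORMANCE ANALYSIS

**Assumption 1 (SMOOTHNESS).** *Every $\ell_n$ is convex with an $L$-Lipschitz derivative.*

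**Assumption 2 (KNOWN BOUNDS).** *The server knows $\kappa$ and $\nu$ satisfying (1).*

**Remark 1.** Every dataset satisfies (1) for some $\kappa$ and $\nu$. These numbers do not depend on the labels or on $\theta^\star$. When the clients contribute comparably in every direction, $\nu=O(1/R)$, and $b$ is of the order of the Byzantine fraction.

**Proof highlights.** The tests give $H\preceq\hat H\preceq H/(1-b)$ on the queried span. If this held on all of $\mathbb R^N$, Lemma 1 would give the minimax error at once. The audit establishes the one consequence that is needed, through two facts.

- From one level to the next, the blocks $V_j$ shrink by a factor of about $\sqrt\nu$.
- Influence that the attackers hide at one level reappears at the next, reduced by a factor of at most about $\sqrt B$.

The influence hidden at the first level is therefore bounded by a geometric series with ratio about $\sqrt{B\nu}<1$.

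**Theoretical results.** The first theorem identifies the best possible error.

**Theorem 1.** *Under Assumptions 1 and 2, put $b'=\min\{b,1-1/\kappa\}$.*

(a) *A deterministic protocol with $N+1$ rounds achieves $\|\theta-\theta^\star\|_H\le\varphi(b')\|\theta^\star\|_H$.*

(b) *Let $R\ge B+1/\nu$ and $M=R+B$. Suppose a protocol with unrestricted communication achieves $\|\theta-\theta^\star\|_H\le\epsilon\|\theta^\star\|_H$ with probability above $1/2$ for every instance and attack. Then $\epsilon\ge\varphi(b')$.*

(c) *In (b), let the clients output arbitrary $w_m$, and require only $\sum_{m\in\mathcal R}\|w_m-w_m^\star\|^2\le\epsilon^2\mathcal E_0$. Then*
$$\epsilon\ge\big(1-\sqrt{1-b'}\big)\Big(1-\frac1{(1-b')\kappa}\Big)^{1/2}.$$

For $b<1$ and $\kappa\to\infty$, the bound in (c) tends to $1-\sqrt{1-b}\ge0.82\,\varphi(b)$. For $b\ge1$, part (b) shows that no protocol improves on $\theta=0$ uniformly in $\kappa$. When $b>1-1/\kappa$, the protocol in (a) needs no queries at all. In the remaining case, the main theorem replaces its $N$ rounds by the accelerated count.

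**Theorem 2.** *Under Assumptions 1 and 2, for every attack, the output of Algorithm 3 satisfies*

$$\|\theta-\theta^\star\|_H\le(1+C\eta)\,\varphi(B\nu)\,\|\theta^\star\|_H$$

*with probability at least $1-\delta$. The number of rounds is at most*

$$C_\eta\sqrt\kappa\,\log^{C_\eta}\!\Big(\frac{\kappa MN}{\nu\delta}\Big).$$

*Here $C$ is absolute and $C_\eta$ depends only on $\eta$. The server's work is polynomial in $M$, $N$ and the number of rounds.*

The next theorem adapts to the solution. Define

$$\Gamma=\max_{\mathcal T\subseteq\mathcal R,\,|\mathcal T|\le B}\ \sum_{m\in\mathcal T}\|K_m\theta^\star\|_{H^{-1}},\qquad\lambda_0=\max_{m\in\mathcal R}\|K_m\theta^\star\|_\infty .$$

**Theorem 3.** *Under Assumptions 1 and 2, let $b\le b_0$. With probability at least $1-\delta$, $k$ epochs of Algorithm 1 with the trim rule give*

$$\|\theta-\theta^\star\|_H\le10^{-k}\|\theta^\star\|_H+3\Gamma .$$

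*Each epoch takes $O_\eta(\sqrt\kappa\log\kappa\,\log(kM/\delta))$ rounds.*

**Corollary 1.** *In Theorem 2, the model error $\sum_{m\in\mathcal R}\|w_m-w_m^\star\|^2$ is at most $(1+C\eta)^2\varphi(b)^2\mathcal E_0$. If $\sum_{m\in\mathcal R}K_m\succeq\mu I$, then $\mathcal E_0\le2\|w^\star\|^2$. In Theorem 3, the floor of the model error is*

$$\frac{9\Gamma^2}{\rho^2}\le9B^2\min\Big\{\nu\max_{m\in\mathcal R}\|w_m^\star\|^2,\ \frac{L\lambda_0^2N}{\rho^3}\Big\}.$$

The corollary follows from $\mathcal E=\|\theta-\theta^\star\|_H^2/\rho^2$, inequality (2) and $H\succeq\mu I$. The last result covers data of any leverage, using the same kind of side information as [1].

**Proposition 1.** *Under Assumption 1, suppose the server and clients know $\kappa$ and some $\tau\ge\max_{m\in\mathcal R}\|K_m\theta^\star\|$, for example $\tau=\lambda_0\sqrt N$. For any number of attackers up to $B$, a deterministic protocol gives, after $k$ rounds,*

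$$\mathcal E\le\frac1{1-\eta}\Big[\big(1+\sqrt{\eta/\kappa}\big)^{-k}\mathcal E_0+\frac{LB^2\tau^2}{\rho^3}\Big].$$

### 4.1. The tests and the proof of Theorem 1

**Lemma 2.** *Let $b<1$. Regular clients never fail (T1) or (T2). Suppose all active clients pass both, and let $\mathcal B$ now denote the active attackers. Then there are matrices $0\preceq K_m\preceq\nu\kappa\mu I$, $m\in\mathcal B$, with $K_mQ=Y_m$.*

*Put $K_{\mathcal B}=\sum_{m\in\mathcal B}K_m$, $\hat H=H+K_{\mathcal B}$ and $\sigma=b/(1-b)$. Then $H\preceq\hat H\preceq2\kappa\mu I$. For every $W$ with columns in the span of $Q$ and every $m\in\mathcal B$,*

$$\|W\|_{K_m}^2\le\nu\|W\|_{\hat H}^2,\qquad\|W\|_{K_{\mathcal B}}^2\le b\|W\|_{\hat H}^2\le\sigma\|W\|_H^2.\tag{3}$$

*Proof.* A regular client passes (T1) because $0\preceq K_m\preceq\nu\kappa\mu I$. Passing (T1) implies $Q^TY_i\succeq0$, so regular clients pass (T2) by (1).

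For an attacker put $P=Q^TY_m$ and $K_m=Y_mP^+Y_m^T$. By (T1), $\ker P\subseteq\ker Y_m$, so $K_mQ=Y_m$. The matrix $K_m$ has the same operator norm as $(P^+)^{1/2}Y_m^TY_m(P^+)^{1/2}$, which is at most $\nu\kappa\mu$. Hence $\hat H\preceq(1+b)\kappa\mu I$.

The first inequality in (3) is (T2). Summing it gives the second, which implies $(1-b)\|W\|_{\hat H}^2\le\|W\|_H^2$ and hence the third. $\square$

*Proof of Theorem 1.* (a) The server first finds $\hat H$ with $H\preceq\hat H\preceq H/(1-b')$. If $b'=1-1/\kappa$, it takes $\hat H=\kappa\mu I$. Otherwise it queries $Q=I$, removes failing clients until all pass, and applies Lemma 2.

Write $\varphi=\varphi(b')$. Since $(1-\varphi)/(1-b')=1+\varphi$, we have

$$-\varphi H\preceq(1-\varphi)\hat H-H\preceq\varphi H.$$

By Lemma 1(a), the minimizer $x$ of $h+\frac{1-\varphi}2\|\cdot\|_{\hat H}^2$ satisfies $\|x-\theta^\star\|_H\le\varphi\|x\|_H$. The server broadcasts $(1-\varphi^2)x$, and Lemma 1(c) applies.

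(b) Take $\ell_n(z)=\frac L2(z-y_n)^2$ with $y\ne0$, so that $\theta^\star=-\rho H^{-1}y$. Put $s_1=\kappa\mu$ and $s_0=(1-b')s_1\ge\mu$. Use three groups of clients:

- $R-B$ common clients, each with $K_m=\frac{s_0-\mu}{R-B}I$;
- $B$ clients with $K_m=0$;
- $B$ clients with $K_m=\frac{b's_1}BI$.

Everyone follows the protocol. In instance 0 the third group is Byzantine, and in instance 1 the second group is. Instance $i$ has $H=s_iI$ and satisfies (1).

The two executions have the same law, so some outcome is accurate for both. The triangle inequality then gives $s_0^{-1}-s_1^{-1}\le\epsilon(s_0^{-1}+s_1^{-1})$, that is, $\epsilon\ge\varphi(b')$.

(c) On the common clients, the two optimal models are at distance $\sqrt{s_0-\mu}\,(s_0^{-1}-s_1^{-1})\|y\|$. In instance $i$, $\sqrt{\mathcal E_0}=\|y\|/\sqrt{s_i}$. The same argument gives $\epsilon\ge\sqrt{s_0-\mu}\,(s_0^{-1/2}-s_1^{-1/2})$, which is the claim. $\square$

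### 4.2. Analysis of the committee method

**Lemma 3.** *Let $b\le b_0$. Put $e_0=\frac12\chi^2b\|\theta^\star\|_H$ for the test rule and $e_0=(1+\chi)\Gamma$ for the trim rule. With probability at least $1-\delta$, $k$ epochs give*

$$\|\theta-\theta^\star\|_H\le(9\eta)^k\|\theta^\star\|_H+\frac{1+8\eta}{1-9\eta}\,e_0 .$$

*Proof.* **Random events.** Call a committee *good* if it has no attacker and $(1-\eta)H\preceq H_{\mathcal C}\preceq(1+\eta)H$. By (F3), this has probability at least $0.8$.

The replies $a_m$ are fixed before step 2. For a good committee, (F2) and (F4) put $\|\Xi^Ta_m\|$ within a factor $1\pm3\eta$ of $\|a_m\|_{H^{-1}}$ with probability at least $0.9$. Each trial thus succeeds with probability at least $0.7$. Given the replies, these events depend only on fresh random numbers and are independent across trials.

By Hoeffding's inequality, a majority of $J$ trials fails to succeed with probability at most $e^{-0.08J}$. Take a union bound over $k(M+1)$ such events. With probability at least $1-\delta$, in every epoch most committees in step 4 are good and

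$$(1-3\eta)\|a_m\|_{H^{-1}}\le n_m\le(1+3\eta)\|a_m\|_{H^{-1}}\quad\text{for all }m.$$

**Aggregation.** Fix an epoch, and put $d=\|\theta-\theta^\star\|_H$ and $e=g-H\theta$. We claim that

$$\|e\|_{H^{-1}}\le e_0+3bd.\tag{4}$$

Under the test rule, all regular clients are kept by (2). A kept attacker has $\|a_m\|_{H^{-1}}^2\le\chi^2\nu\langle a_m,\theta\rangle$. Equivalently,

$$\big\|a_m-\tfrac12\chi^2\nu H\theta\big\|_{H^{-1}}\le\tfrac12\chi^2\nu\|\theta\|_H .$$

The zero vector also satisfies this. Pad the kept Byzantine replies with zeros to exactly $B$ vectors and sum. This gives $\|e\|_{H^{-1}}\le\frac12\chi^2b\|\theta\|_H$, which implies (4).

Under the trim rule, let $\mathcal T$ be the dropped regular clients. At most $|\mathcal T|$ attackers are kept. Each of their replies has $H^{-1}$ norm at most $\chi\|K_m\theta\|_{H^{-1}}$ for every $m\in\mathcal T$. By (2),

$$\|e\|_{H^{-1}}\le(1+\chi)\sum_{m\in\mathcal T}\|K_m\theta\|_{H^{-1}}\le(1+\chi)(\Gamma+bd),$$

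which again implies (4).

**Update.** Let $x_H$ solve the problem in step 4 with $H$ in place of $H_{\mathcal C}$. Lemma 1(a) gives $\|x_H-\theta^\star\|_H\le\|e\|_{H^{-1}}$. By Lemma 1(b) and the solver accuracy, a good committee returns a point within $H$-distance $r_0=2\eta\|x_H-\theta\|_H$ of $x_H$.

In step 5, discarding the $B$ largest terms leaves at most the sum of the regular terms. It also removes at most $B$ regular terms. Hence

$$\sqrt{1-b}\,\|x_i-x_j\|_H\le D_{ij}\le\|x_i-x_j\|_H .$$

Every good index has median at most $2r_0$, so the selected index $i$ does too. Two majorities intersect, so $D_{ij}\le2r_0$ for some good $j$. Thus $\|x_i-x_H\|_H\le4r_0$. Since $4b\le\eta$, the new distance to $\theta^\star$ is at most

$$\|e\|_{H^{-1}}+8\eta\big(\|e\|_{H^{-1}}+d\big)\le(1+8\eta)e_0+9\eta d .$$

Iterating proves the lemma. $\square$

Theorem 3 follows because $9\eta\le1/10$ and $(1+\chi)(1+8\eta)/(1-9\eta)\le3$. Its round count follows from (F1) and (F2).

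### 4.3. Analysis of the audit

**Lemma 4.** *Let $b\le1-\eta$. With probability at least $1-\delta$, the output of Algorithm 2 satisfies*
$$\|\theta-\theta^\star\|_H\le(1+6\eta)\varphi(b)\|\theta^\star\|_H.$$
*It uses at most $C_\eta\sqrt\kappa\,(\nu^{-1}\log(\kappa/\delta))^{C_\eta}$ rounds.*

*Proof.* Put $\omega=1+4\zeta$. The parameter choices give

$$\omega^4\sqrt b\le q\le\min\{1-\eta/4,\ 2\sqrt b\},\qquad q^{T-t}\le\kappa^{-1/2},\qquad t=O(\eta^{-1}\log(1/\eta)).$$

Every block has between $k_0$ and $k_0\lceil4B/\zeta^2\rceil^{t+1}$ columns. Both $B$ and $1/b$ are at most $1/\nu$, so (F1) gives the round count. Each failed attempt removes an attacker and no regular client, so some attempt passes.

**Step 1: random events.** Consider any level of any attempt in which the set $\mathcal B$ of active attackers is nonempty. Write $V=V_j$ and $U=U_j$. Stack the matrices $G_m$, $m\in\mathcal B$, vertically into $G$. It has $n=|\mathcal B|k\le\zeta^2r/4$ rows. Let $\Pi=G^+G$ and $Z=\sum_{m\in\mathcal R}K_mVG_m$. We require

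$$\text{all singular values of }G\text{ lie in }[1-\zeta,1+\zeta],\tag{5}$$

$$\|Z\|_{H^{-1}}\le(1+\zeta)\sqrt\nu\,\|V\|_H,\qquad\|Z\Pi\|_{H^{-1}}\le\zeta\sqrt\nu\,\|V\|_H .\tag{6}$$

Event (5) is (F4). The first part of (6) is also (F4), because $V$ is fixed before the draw and $\sum_{m\in\mathcal R}\|K_mV\|_{H^{-1}}^2\le\nu\|V\|_H^2$ by (2).

For the second part, condition on $G$ and write $\Pi=OO^T$, where $O$ has $n$ orthonormal columns. The matrices $\sqrt{r/n}\,G_mO$, $m\in\mathcal R$, are independent and Gaussian with $n\ge k_0$ columns. Now apply (F4) and $(1+\zeta)\sqrt{n/r}\le\zeta$.

At levels $j\ge t$ we also require that $\Omega$ preserve the norms of two matrices within a factor $1\pm\zeta$. Let $A_m'$ be the recorded replies to $U$. The first matrix is the vertical stack of the $H^{-1/2}A_m'$, $m\in\mathcal B$. The second is the square root of $\mu U^TU+\sum_{m\in\mathcal S}U^TA_m'$. If this sum is not symmetric positive semidefinite, the attempt fails (T1) and the requirement is dropped. Both matrices are fixed before $\Omega$ is drawn, so (F4) applies.

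There are at most $5T(B+1)$ events. Each fails with conditional probability at most $2e^{-k_0\zeta^2/8}$, so all hold with probability at least $1-\delta$.

The rest of the proof is deterministic and concerns the attempt that passes. By Lemma 2, all its replies agree with one matrix $\hat H=H+K_{\mathcal B}$. The guarantee (F1) therefore applies, even though the attackers chose $\hat H$ adaptively. Each computed solution $x$, with exact counterpart $x^*$, satisfies $\|x-x^*\|\le\frac{\zeta}{2\kappa}\|x\|$. Consequently,

$$\|x-x^*\|_H\le\|\hat H(x-x^*)\|_{H^{-1}}\le\zeta\|x\|_H .\tag{7}$$

Steps 2–4 prove that

$$\|K_{\mathcal B}\hat\theta\|_{H^{-1}}\le\sqrt\sigma\,\|\hat\theta\|_{K_{\mathcal B}}+\eta b\|\hat\theta\|_H .\tag{8}$$

This is trivial if $\mathcal B$ is empty, so assume it is not.

**Step 2: one level.** Place the matrices $K_mV$, $m\in\mathcal B$, side by side in $A$. By (7),

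$$\hat HU=AG+Z+E,\qquad\|E\|_{H^{-1}}\le\zeta\|U\|_{\hat H}.\tag{9}$$

Since $G\Pi=G$, Cauchy–Schwarz, (3) and (5) give

$$\langle U,AG\rangle=\sum_{m\in\mathcal B}\langle U\Pi G_m^T,K_mV\rangle\le\sqrt\nu\,\|U\Pi G^T\|_{\hat H}\|V\|_{K_{\mathcal B}}\le(1+\zeta)\sqrt\nu\,\|U\Pi\|_{\hat H}\|V\|_{K_{\mathcal B}}.$$

By (6),

$$\langle U,Z\rangle\le\zeta\sqrt\nu\,\|U\|_{\hat H}\|V\|_{\hat H}+(1+\zeta)\sqrt\nu\,\|U(I-\Pi)\|_{\hat H}\|V\|_H .$$

We have $\|U\|_{\hat H}^2=\|U\Pi\|_{\hat H}^2+\|U(I-\Pi)\|_{\hat H}^2$ and $\|V\|_{\hat H}^2=\|V\|_{K_{\mathcal B}}^2+\|V\|_H^2$. Pair (9) with $U$ and apply Cauchy–Schwarz in $\mathbb R^2$ to obtain

$$\|U\|_{\hat H}\le\frac{1+2\zeta}{1-\zeta}\sqrt\nu\,\|V\|_{\hat H}\le\omega\sqrt\nu\,\|V\|_{\hat H}.\tag{10}$$

Next multiply (9) on the right by $G^+$. Here $GG^+=I$, $\Pi G^+=G^+$, and $G^+$ has operator norm at most $1/(1-\zeta)\le\omega$. With $\Delta=-(Z\Pi+E)G^+$, bounds (6) and (10) give

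$$A=\hat HUG^++\Delta,\qquad\|\Delta\|_{H^{-1}}\le4\zeta\sqrt\nu\,\|V\|_{\hat H}.\tag{11}$$

**Step 3: a coarse bound.** Define $\Phi(W)=\big(\sum_{m\in\mathcal B}\|K_mW\|_{H^{-1}}^2\big)^{1/2}$, so that $\|K_{\mathcal B}W\|_{H^{-1}}\le\sqrt B\,\Phi(W)$. Since $\Phi(V)=\|A\|_{H^{-1}}$ and $\hat HU=HU+K_{\mathcal B}U$, bounds (10) and (11) give

$$\Phi(V)\le5\sqrt\nu\,\|V\|_{\hat H}+\omega\sqrt B\,\Phi(U).$$

At every level, $\Phi(U_j)\le\omega\Phi(V_{j+1})$ and $\|V_{j+1}\|_{\hat H}\le\omega\|U_j\|_{\hat H}$. For $j\ge t$ these follow from the two events on $\Omega$, and for $j<t$ they are trivial. Put

$$s=\|\hat\theta\|_{\hat H},\qquad\xi_j=(\omega^2\sqrt B)^j\sqrt B\,\Phi(V_j).$$

Then

$$\|V_j\|_{\hat H}\le(\omega^2\sqrt\nu)^js,\qquad\xi_j\le5\sqrt b\,q^js+\xi_{j+1}.\tag{12}$$

The bounds $K_m\preceq\nu\kappa\mu I$ and $H\succeq\mu I$ give $\Phi(W)\le\sqrt{\nu\kappa}\,\|W\|_{\hat H}$. Hence $\xi_T\le\sqrt{b\kappa}\,q^Ts\le\sqrt b\,q^ts$. Summing (12) from $t$ to $T-1$ gives

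$$\xi_t\le\frac{6\sqrt b\,q^t}{1-q}\,s\le48\eta^3b\,s.\tag{13}$$

**Step 4: the sharp constant.** We construct vectors $v_j=V_jc_j$ for $j\le t$. They are used only in the analysis. Let $c_0$ be the first unit vector, so that $v_0=\hat\theta$.

Given $c_j$ with $j<t$, stack $|\mathcal B|$ copies of it into $\bar c_j$. With the matrices of level $j$, set $c_{j+1}=G^+\bar c_j$ and $d_j=\Delta\bar c_j$. Then $\|c_j\|\le(\omega\sqrt B)^j$. Since $V_{j+1}=U_j$ and $A\bar c_j=K_{\mathcal B}v_j$, relations (11) and (12) yield

$$K_{\mathcal B}v_j=\hat Hv_{j+1}+d_j,\qquad\|d_j\|_{H^{-1}}\le4\zeta s,\qquad\|K_{\mathcal B}v_t\|_{H^{-1}}\le\xi_t .\tag{14}$$

We show by downward induction that

$$\|K_{\mathcal B}v_j\|_{H^{-1}}\le\sqrt\sigma\,\|v_j\|_{K_{\mathcal B}}+\epsilon_j,\qquad\epsilon_j=\xi_t+\frac{8(t-j)\zeta s}{\sqrt{1-b}}.\tag{15}$$

The case $j=t$ is in (14). Assume (15) for $v=v_{j+1}$. Expanding $\hat H=H+K_{\mathcal B}$ gives

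$$\|\hat Hv\|_{H^{-1}}^2=\|v\|_{\hat H}^2+\|v\|_{K_{\mathcal B}}^2+\|K_{\mathcal B}v\|_{H^{-1}}^2 .$$

The vector $v$ lies in the span of $Q$, so (3) applies to it. Since $1+(1+\sigma)b=1/(1-b)$,

$$\|\hat Hv\|_{H^{-1}}\le\big(\|v\|_{\hat H}^2+(1+\sigma)\|v\|_{K_{\mathcal B}}^2\big)^{1/2}+\epsilon_{j+1}\le\frac{\|v\|_{\hat H}}{\sqrt{1-b}}+\epsilon_{j+1}.$$

Also, by (14) and (3),

$$\|v\|_{\hat H}^2=\langle v,K_{\mathcal B}v_j-d_j\rangle\le\|v\|_{\hat H}\big(\sqrt b\,\|v_j\|_{K_{\mathcal B}}+4\zeta s\big).$$

Substituting the last two bounds into $\|K_{\mathcal B}v_j\|_{H^{-1}}\le\|\hat Hv\|_{H^{-1}}+4\zeta s$ proves (15).

Finally, $1-b\ge\eta$ and (3) give $s\le\eta^{-1/2}\|\hat\theta\|_H$. By (13) and the choice of $\zeta$,

$$\epsilon_0\le\big(48\eta^{5/2}+\eta/2\big)b\|\hat\theta\|_H\le\eta b\|\hat\theta\|_H .$$

This proves (8).

**Step 5: conclusion.** Square (8) and use $\|\hat\theta\|_{K_{\mathcal B}}^2\le\sigma\|\hat\theta\|_H^2$ in the cross term. This gives

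$$\big\|K_{\mathcal B}\hat\theta-\tfrac\sigma2H\hat\theta\big\|_{H^{-1}}^2=\|K_{\mathcal B}\hat\theta\|_{H^{-1}}^2-\sigma\|\hat\theta\|_{K_{\mathcal B}}^2+\tfrac{\sigma^2}4\|\hat\theta\|_H^2\le\big(\tfrac\sigma2+2\eta b\big)^2\|\hat\theta\|_H^2 .$$

Since $\alpha\sigma/2=1-\alpha=\varphi(b)$, we have $\alpha\hat H-H=\alpha(K_{\mathcal B}-\frac\sigma2H)$. Therefore

$$\|(\alpha\hat H-H)\hat\theta\|_{H^{-1}}\le(\varphi(b)+2\eta b)\|\hat\theta\|_H .$$

Let $\bar\theta$ be the exact minimizer of $h+\frac\alpha2\|\cdot\|_{\hat H}^2$. Lemma 1(a) gives $\|\bar\theta-\theta^\star\|_H\le\|(\alpha\hat H-H)\bar\theta\|_{H^{-1}}$. By (7), replacing $\bar\theta$ by $\hat\theta$ on both sides costs at most $3\zeta\|\hat\theta\|_H\le\eta b\|\hat\theta\|_H$. Thus

$$\|\hat\theta-\theta^\star\|_H\le(\varphi(b)+3\eta b)\|\hat\theta\|_H .$$

If $\bar\varphi<1$, Lemma 1(c) bounds the relative error of the output by $\bar\varphi$. If $\bar\varphi=1$, the output is zero and the same bound holds. Since $b\le2\varphi(b)$, we have $\bar\varphi\le(1+6\eta)\varphi(b)$. $\square$

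### 4.4. Proof of Theorem 2

If $b\le b_0$, Lemma 3 gives relative error at most $\eta b+(1+O(\eta))b/2\le(1+O(\eta))\varphi(b)$. There are $O(\log(1/(\eta\nu)))$ epochs, each with the cost stated in Theorem 3.

If $b>1-4\eta$, then $\varphi(b)\ge1-8\eta$, so the zero output suffices.

It remains to treat $b_0<b\le1-4\eta$. With probability at least $1-\delta/2$, the committee contains at most $B_1$ attackers and

$$(1-\eta b)H\preceq H_{\mathcal C}\preceq(1+\eta b)H .$$

This is certain if $p=1$. Otherwise (F3) bounds the failure probability of the matrix inequality by $\delta/4$. The scalar Chernoff bound gives failure probability at most $e^{-\eta^2pB/3}\le\delta/8$ for the count. In both cases $B_1\ge1$.

On this event, the matrices $K_m/p$, $m\in\mathcal C\cap\mathcal R$, satisfy (1) with $H_{\mathcal C}$, $\nu_1$ and $2\kappa$. Moreover,

$$b_1:=B_1\nu_1=b\,\frac{1+\eta}{1-\eta}\le1-\eta .$$

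Let $\theta_{\mathcal C}$ minimize $h+\frac12\|\cdot\|_{H_{\mathcal C}}^2$. By Lemmas 1(b) and 4, with total probability at least $1-\delta$,

$$\|\theta_{\mathcal C}-\theta^\star\|_H\le2\eta b\|\theta^\star\|_H,\qquad\|\theta-\theta_{\mathcal C}\|_{H_{\mathcal C}}\le(1+6\eta)\varphi(b_1)\|\theta_{\mathcal C}\|_{H_{\mathcal C}}.$$

The two norms agree within a factor $1+O(\eta)$. The function $\varphi$ is 2-Lipschitz and $b\le2\varphi(b)$, so $\varphi(b_1)\le(1+O(\eta))\varphi(b)$. The triangle inequality gives the error bound.

Finally, $1/\nu_1\le3\ln(8N/\delta)/(\eta b_0)^2$ is polylogarithmic, so Lemma 4 gives the round count. The server's operations are matrix products, semidefiniteness checks, sorting and scalar proximal maps, which gives the bound on its work. $\square$

### 4.5. Proof of Proposition 1

Put $s=\sqrt{\kappa/\eta}$, $\vartheta=s/(1+s)$ and $\mathcal W_m=\{u:\|X_m^Tu\|\le\tau\}$. Start at $u^0=0$ and $\theta^0=\theta^{-1}=0$. The server sends $\bar\theta^k=\theta^k+\vartheta(\theta^k-\theta^{k-1})$. Client $m$ sets

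$$u_m^{k+1}=\operatorname{Proj}_{\mathcal W_m}\Big(\frac{su_m^k+X_m\bar\theta^k}{1+s}\Big),\qquad w_m^{k+1}=-u_m^{k+1}/\rho,$$

and returns $X_m^Tu_m^{k+1}$. The server clips each reply to norm $\tau$, sums the results into $g^k$, and sets

$$\theta^{k+1}=\arg\min_\theta\ \rho F_0(\theta)+\langle g^k,\theta\rangle+\tfrac{s\mu}2\|\theta-\theta^k\|^2 .$$

Stack the regular $X_m$ into $X$, so that $X^TX\preceq\eta s^2\mu I$. Then $g^k=X^Tu^{k+1}+e^k$ with $\|e^k\|\le B\tau$. Write $x_k=\theta^k-\theta^\star$, $z_k=u^k-X\theta^\star$ and $d_k=x_k-x_{k-1}$. The projection inequality at $X_m\theta^\star\in\mathcal W_m$ and the $\mu$-strong convexity of $\rho F_0$ give

$$\|z_{k+1}\|^2+s\langle z_{k+1}-z_k,z_{k+1}\rangle\le\langle X(x_k+\vartheta d_k),z_{k+1}\rangle,$$

$$\mu\|x_{k+1}\|^2+s\mu\langle d_{k+1},x_{k+1}\rangle\le-\langle Xx_{k+1},z_{k+1}\rangle-\langle e^k,x_{k+1}\rangle .$$

Let $P_k=\mu\|x_k\|^2+\|z_k\|^2$, which is $\rho^2\mathcal E$ at round $k$. Add the two inequalities, double the sum, and use $-2\langle e^k,x_{k+1}\rangle\le B^2\tau^2/\mu+P_{k+1}$. This gives

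$$(1+s)P_{k+1}+s\mu\|d_{k+1}\|^2+s\|z_{k+1}-z_k\|^2\le sP_k+2\langle X(\vartheta d_k-d_{k+1}),z_{k+1}\rangle+\frac{B^2\tau^2}\mu .$$

Also, $2\langle Xd_k,z_{k+1}-z_k\rangle\le s\mu\|d_k\|^2+s\|z_{k+1}-z_k\|^2$. Hence

$$\mathcal L_k:=(1+s)P_k+2\langle Xd_k,z_k\rangle+s\mu\|d_k\|^2$$

satisfies $\mathcal L_{k+1}\le\vartheta\mathcal L_k+B^2\tau^2/\mu$. Finally, $\mathcal L_0=(1+s)P_0$ and

$$\mathcal L_k\ge(1+s)P_k-\eta s\|z_k\|^2\ge(1-\eta)(1+s)P_k.$$

Iterating and dividing by $\rho^2$ proves the claim. $\square$

## 5. EXAMPLES

The following comparisons are analytical; we report no experiments.

**Over-parameterized features.** Let $X_m=Z_mA$, where the $Z_m$ are independent $(d/R)\times N$ matrices of standard normal entries and $d\ge16N$. The $N\times N$ matrix $A$ models arbitrary correlation between samples.

By the singular value bounds of [22], with probability at least $1-(R+1)e^{-N/2}$, every $Z_m$ has operator norm at most $\sqrt{d/R}+2\sqrt N$, and their stack has smallest singular value at least $\sqrt d/2$. Congruence by $A$ preserves matrix inequalities, so (1) holds with

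$$\nu=\min\{1,\ 8/R+32N/d\}$$

for every $A$ and every $\rho>0$. When $d\ge RN$, Theorem 2 gives relative error $O(B/R)$. A constant fraction of attackers is thus tolerated however ill-conditioned the data are.

**Comparison with Euclidean floors.** Take $N=2$, the squared loss with $y=(1,0)^T$, and even $R>3B/2$. Let

$$K_m=\frac{1\pm1/2}{R}\operatorname{diag}\big((\kappa-1)\mu,\ \mu\big),$$

with each sign used by half of the regular clients. Then $\nu=3/(2R)$ is valid, and

$$\frac{LB^2\lambda_0^2}{\rho^3}=\frac{(\kappa-1)^2}{\kappa}\,b^2\mathcal E_0 .$$

The local gradients at $\theta^\star$ differ from their mean by $\lambda_0/3$, and the dual strong convexity constant is $2\mu$. The floor of [1] and the floors based on Euclidean heterogeneity [7–9] therefore guarantee nothing better than order $\kappa b^2\mathcal E_0$. Theorem 2 gives $O(b^2\mathcal E_0)$.

## 6. CONCLUSION AND FUTURE WORK

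For $B\nu\le1-1/\kappa$, the minimax relative error of the dual solution in Byzantine-resilient vertical FL is $B\nu/(2-B\nu)$. It can be approached within any fixed factor at the accelerated round count, up to logarithms.

The constants and the exponent of the logarithm in Theorem 2 are large, so Algorithm 3 is a complexity result rather than a practical method. We have not proved a lower bound on the number of rounds. It remains open whether the audit can be made deterministic, and whether the floor of Theorem 3 can be reached at this cost when $B\nu$ is a constant.
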